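# A Short Proof of the Uniform Rate and the Confidence Diagram for Nonparametric Contextual Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Han, Fang, Wang and Lu (2024) rank language models with a Bradley–Terry–Luce model whose scores are smooth functions of the prompt. Their main theorem bounds the error of a kernel-smoothed, ridge-penalized likelihood estimator, uniformly over models and prompts. We give a short proof that uses only scalar concentration inequalities. Sorting the coordinates of the error and adding up the likelihood equations shows that the error is at most a constant times the gradient. A second use of this inequality linearizes the estimator, and the coverage of the confidence diagram then follows from the finite-dimensional multiplier bootstrap. We also make explicit two conventions in the original rate, concerning the boundary and a logarithm, and show that neither can be dropped.

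## 1 Introduction

Which of two large language models gives the better answer depends on the question. Wang et al. (2024) therefore give each of $n$ models a score function $\theta_i^*(x)$ of the prompt $x$, and estimate these functions from pairwise comparisons on a random graph. Their Theorem 4.3 is a sup-norm rate for the estimator. Their inferential procedures, including the confidence diagram, are built on it.

The original proof runs gradient descent from the truth and couples it with $n$ leave-one-out sequences. It carries four inequalities through an induction, and it needs spectral bounds for the Hessian and entropy bounds for kernel classes.

We work with the likelihood equations directly. If we add the equations of the $s$ most overestimated models, the comparisons among them cancel. Every remaining term has the same sign, including the penalty. It follows that the $s$-th largest error is close to the $(n^{\epsilon/2}s)$-th largest. Here $np\gtrsim n^\epsilon$ is the expected degree of the graph, as Wang et al. assume. After $\lceil 2/\epsilon\rceil$ such steps we reach the median error, and the theorem follows.

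### 1.1 Motivating Applications

**Example 1.1 (Uniform estimation).** A user wants to choose a model after seeing a prompt. This calls for a bound on $|\widehat\theta_i(x)-\theta_i^*(x)|$ that holds for all $i$ and $x$ at once.

**Example 1.2 (Confidence diagram).** An evaluator wants to publish statements of the form "model $i$ beats model $j$ on every prompt of this domain". All of them should be true simultaneously with asymptotic probability at least $1-\alpha$.

### 1.2 Major Contributions

- We derive the uniform rate from one deterministic lemma and one union bound over a grid. The proof uses no iterative algorithm, leave-one-out sequence, eigenvalue bound or empirical process theorem.
- The same lemma gives the linear expansion of the estimator, without leave-two-out analysis.
- We prove coverage of the confidence diagram under explicit conditions on the tuning parameters. One prompt per pair of models suffices, so no bootstrap theory for continuous suprema is needed.

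We do not revisit the confidence band or the power statements of Wang et al.

### 1.3 Literature Review

For fixed scores, Chen et al. (2019) obtain sharp entrywise rates by leave-one-out analysis, and Gao et al. (2023) obtain linear expansions by leaving two out. Wang et al. (2024) follow this route. Bong et al. (2020) study kernel smoothing when the scores vary with time.

Our deterministic lemma belongs to another line of work, which starts with Simons and Yao (1999). The method of growing level sets of the error by graph expansion, at a speed that increases with $np$, is due to Han et al. (2020). It was developed further by Han et al. (2023). Yang and Ma (2026) use level sets around the median on general graphs, with a number of steps of order $\log n$ and a corresponding factor in the rate. Han et al. (2026) use effective resistances and analyze the estimator around one preconditioned gradient step from the truth. Our linearization uses a diagonal version of that step.

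These level-set results concern the unpenalized estimator of a single score vector, and we do not claim the level-set idea as ours. We recast it as a deterministic inequality for penalized, weighted likelihood equations at an arbitrary reference vector. In this form it absorbs the smoothing bias, applies to all prompts at once, and loses only a constant.

For inference we use the intersection–union principle (Berger, 1982), the step-down argument of Romano and Wolf (2005), and the bootstrap theorem of Chernozhukov et al. (2013).

### 1.4 Paper Organization

Sections 2 and 3 recall the model and the procedures, and Section 4 states the results. Appendix A proves the theorems, Appendices B and C prove the lemmas, and Appendix D gives two counterexamples.

### 1.5 Notations

We write $[n]=\{1,\dots,n\}$ and $\psi(t)=1/(1+e^{-t})$. The standard basis vectors of $\mathbb R^n$ are $\mathbf e_i$. A vector is *centered* if its coordinates sum to zero. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, the kernel and the constants in the hypotheses. Throughout, $n$ is sufficiently large.

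## 2 Model and Problem Formulation

### 2.1 Preference scores

Prompts lie in $\Omega\subseteq[0,1]^d$, with $d$ fixed. At prompt $x$ the models have log-scores $\theta^*(x)\in\mathbb R^n$.

### 2.2 Comparison random graph

Each pair of models is an edge independently with probability $p$. The models on an edge $\{i,j\}$ are compared $L_{ij}$ times.

### 2.3 Pairwise comparisons

We index all comparisons by a single letter $\ell$, and write $\ell\sim i$ if comparison $\ell$ involves model $i$. A comparison of models $i<j$ has a prompt $X_\ell$, a vector $b_\ell=\mathbf e_j-\mathbf e_i$, and an outcome $y_\ell\in\{0,1\}$, which equals $1$ if $j$ wins. The graph and the prompts form the *design*. Given the design, the outcomes are independent, with
$$\mathbb P(y_\ell=1\mid\text{design})=g_\ell(X_\ell),\qquad g_\ell(x)=\psi\big(b_\ell^\top\theta^*(x)\big).$$

## 3 Method

Both procedures are those of Wang et al. (2024).

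### 3.1 Score Estimation

Let $\mathcal K(v)=\prod_{\nu=1}^dK(v_\nu)$ and $\mathcal K_h(v)=h^{-d}\mathcal K(v/h)$, where $0<h\le1$. Let $L$ be the common order of the $L_{ij}$. For $\lambda>0$, the estimator $\widehat\theta(x)$ is the unique minimizer over $\theta\in\mathbb R^n$ of
$$\mathcal L_\lambda(\theta;x)=\frac1{n^2pL}\sum_\ell\mathcal K_h(X_\ell-x)\Big[\log\big(1+e^{b_\ell^\top\theta}\big)-y_\ell b_\ell^\top\theta\Big]+\frac\lambda2\|\theta\|_2^2 .$$
We abbreviate
$$N=npLh^d,\qquad k_\ell(x)=\frac1N\,\mathcal K\Big(\frac{X_\ell-x}h\Big).$$
The *window* of $x$ is the support of $\mathcal K_h(\cdot-x)$.

### 3.2 Confidence Diagram for Ranking

Fix a nonempty domain $\Omega_0\subseteq\Omega$, possibly $\Omega$ itself. Let $\xi_\ell$ be independent standard Gaussian multipliers, independent of the data. With the convention $0/0=0$, put
$$\widehat R_\ell=y_\ell-\psi\big(b_\ell^\top\widehat\theta(X_\ell)\big),\qquad \widehat V_i(x)=\sum_{\ell\sim i}k_\ell(x)\,\psi'\big(b_\ell^\top\widehat\theta(X_\ell)\big),$$
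$$W_i(x)=\frac{\sqrt N}{\widehat V_i(x)}\sum_\ell\xi_\ell k_\ell(x)\widehat R_\ell b_{\ell,i},\qquad T_{ij}=\inf_{x\in\Omega_0}\sqrt N\big(\widehat\theta_i(x)-\widehat\theta_j(x)\big).$$
Wang et al. use another common factor in place of $\sqrt N$, which gives the same procedure.

For a set $P$ of ordered pairs of distinct models, let $\widehat c(P)$ be the $(1-\alpha)$-quantile, given the data, of
$$\sup_{(i,j)\in P,\ x\in\Omega_0}\big[W_i(x)-W_j(x)\big].$$
Start with $P$ equal to the set of all pairs. Remove every pair with $T_{ij}>\widehat c(P)$, and repeat until nothing more is removed. The diagram $\widehat{\mathbf H}$ is the Hasse diagram generated by the relations $i\succ j$ for the removed pairs $(i,j)$.

We say that $\widehat{\mathbf H}$ *covers* if each of these relations satisfies $\theta_i^*>\theta_j^*$ throughout $\Omega_0$. The true ranking at every prompt of $\Omega_0$ is then a linear extension of $\widehat{\mathbf H}$.

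## 4 Theory

### 4.1 Assumptions

**Assumption 4.1 (Sampling).** For some constants $\epsilon\in(0,1)$ and $\tilde\epsilon>0$, we have $np\gtrsim n^\epsilon$ and $Lh^d\gtrsim n^{\tilde\epsilon}$. Also $L_{ij}\asymp L$.

**Assumption 4.2 (Prompts).** The prompts are i.i.d. and independent of the graph. Their density $f$ is bounded and vanishes outside $\Omega$. Uniformly in $x\in\Omega$,
$$\int\mathcal K_h(z-x)f(z)\,dz\gtrsim1.\tag{4.1}$$

**Assumption 4.3 (Scores).** The vector $\theta^*(x)$ is centered. The functions $\theta_i^*$ are twice continuously differentiable on the convex hull of $\Omega$, with uniformly bounded derivatives of orders $0$, $1$ and $2$.

**Assumption 4.4 (Kernel).** The function $K$ is bounded, symmetric, unimodal and compactly supported, and $\int K=1$.

Wang et al. assume $f\gtrsim1$ on $\Omega$. This gives (4.1) at every point whose window lies in $\Omega$, and at all points if $\Omega$ is, for instance, a convex body. For an arbitrary $\Omega$, Theorem 4.1 below and its proof apply unchanged on any subset where (4.1) holds.

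### 4.2 Convergence Rate of the Estimator

Define
$$r=h^2+\sqrt{\frac{\log(n/h)}{npLh^d}},\qquad \beta(x)=\Big\|\int\mathcal K_h(z-x)\,(z-x)f(z)\,dz\Big\|_\infty .$$
We always have $\beta(x)\lesssim h$. If $f$ is Lipschitz on the window of $x$, the symmetry of $K$ gives $\beta(x)\lesssim h^2$.

**Theorem 4.1.** *Let Assumptions 4.1–4.4 hold. Suppose either that $\lambda\asymp r/n$, or that $r\to0$ and $0<\lambda\lesssim r/n$. Then, with probability $1-O(n^{-10})$,*
$$\big\|\widehat\theta(x)-\theta^*(x)\big\|_\infty\le C\big(r+\beta(x)\big)\qquad\text{for all }x\in\Omega .$$

*Proof sketch.* If the kernel weights expand, the error is at most a constant times $\|n\nabla\mathcal L_\lambda(\theta^*(x);x)\|_\infty$ (Lemma A.1). A union bound shows that the weights expand and that this gradient is $O(r+\beta(x))$ (Lemma A.2). The full proof is in Appendix A.1.

The main theorem of Wang et al. is the following special case.

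**Corollary 4.2 (Wang et al., 2024, Theorem 4.3).** *If moreover $\sup_\Omega\beta\lesssim h^2$ and $\log(nh^{d/2-1})\asymp\log(n/h)$, then with probability $1-O(n^{-10})$,*
$$\sup_{x\in\Omega}\big\|\widehat\theta(x)-\theta^*(x)\big\|_\infty\le C\Big(h^2+\sqrt{\frac{\log(nh^{d/2-1})}{npLh^d}}\Big).\tag{4.2}$$

**Remark 4.3.** The two conditions in the corollary are not printed in the original statement. They are conventions of its proof, and (4.2) is false without them.

(i) Appendix D.1 of Wang et al. uses $\int\mathcal K_h(z-x)g(z)f(z)\,dz=g(x)f(x)+O(h^2)$ for smooth $g$, uniformly on $\Omega$. Taking $g=1$ and $g(z)=z_\nu$ gives both (4.1) and $\sup_\Omega\beta\lesssim h^2$. That formula neglects the boundary, where the error can be of order $h$ (Example D.1).

(ii) The logarithm in (4.2) stands for $\log n$ plus the entropy of the kernel class, which is of order $\log(1/h)$. Our condition always holds for $d=1$. It holds for $d=2$ if $h\ge n^{-C}$, and for $d\ge3$ if $nh^{d/2-1}\ge n^c$. For smaller $h$, the printed logarithm can be negative or too small (Example D.2).

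Theorem 4.1 needs neither $\sup_\Omega\beta\lesssim h^2$ nor the condition on the logarithm.

### 4.3 Validity of Confidence Diagram

**Theorem 4.4.** *Let Assumptions 4.1–4.4 hold. Suppose that, for some constants $c_0,C_0>0$,*
$$h\ge n^{-C_0},\qquad \sqrt N\Big(h^2+\sup_{\Omega_0}\beta+n\lambda\Big)\le n^{-c_0}.\tag{4.3}$$
*Then $\mathbb P(\widehat{\mathbf H}\text{ covers})\ge1-\alpha-Cn^{-c}$ for every $\alpha\in(0,1)$.*

The proof is in Appendix A.2. Condition (4.3) says that the biases from smoothing and from the penalty are smaller than the noise. Theorem 4.9 of Wang et al. instead assumes that the statistics are polynomially close to linear ones. Remark A.5 treats that formulation.

## References

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* **24**, 295–300.

Bong, H., Li, W., Shrotriya, S. and Rinaldo, A. (2020). Nonparametric estimation in the dynamic Bradley–Terry model. arXiv:2003.00083.

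Chen, Y., Fan, J., Ma, C. and Wang, K. (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* **47**, 2204–2235.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–2819.

Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* **12**, 1073–1140.

Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

Han, R., Xu, Y. and Chen, K. (2023). A general pairwise comparison model for extremely sparse networks. *J. Amer. Statist. Assoc.* **118**. arXiv:2002.08853.

Han, R., Ye, R., Tan, C. and Chen, K. (2020). Asymptotic theory of sparse Bradley–Terry model. *Ann. Appl. Probab.* **30**, 2491–2515.

Romano, J. P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *J. Amer. Statist. Assoc.* **100**, 94–108.

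Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Ann. Statist.* **27**, 1041–1060.

Wang, Z., Han, Y., Fang, E. X., Wang, L. and Lu, J. (2024). Confidence diagram of nonparametric ranking for uncertainty assessment in large language models evaluation. arXiv:2412.05506.

Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

## Appendix A. Proof of Theorems in Section 4

### A.1 Proof of Theorem 4.1

Let $w_{ij}(x)=w_{ji}(x)\ge0$ be the sum of $k_\ell(x)$ over the comparisons between $i$ and $j$. Define the rescaled gradient
$$S(\theta;x)=n\nabla\mathcal L_\lambda(\theta;x)=\sum_\ell k_\ell(x)\big[\psi(b_\ell^\top\theta)-y_\ell\big]b_\ell+n\lambda\theta .$$
We omit $x$ when it is fixed. Since $S(\widehat\theta)=0$ and each $b_\ell$ is centered, $\widehat\theta$ is centered. Since $\psi(-t)=1-\psi(t)$,
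$$S_i(\theta')-S_i(\theta)=\sum_jw_{ij}\big[\psi(\theta'_i-\theta'_j)-\psi(\theta_i-\theta_j)\big]+n\lambda(\theta_i'-\theta_i),\tag{A.1}$$
and the bracket is antisymmetric in $(i,j)$.

Put $q=\lceil n^{\epsilon/2}\rceil$. Call a pair of sets $(A,B)$ *admissible* if $\emptyset\ne A\subseteq B\subseteq[n]$ and $|B|\le\min(q|A|,n/2)$. Say that the weights *$\gamma$-expand* if
$$\sum_{i\in A,\ j\notin B}w_{ij}\ge\gamma|A|\qquad\text{for all admissible }(A,B).$$

**Lemma A.1 (Stability).** *Suppose that the weights $\gamma$-expand. Let $\theta$ be centered with $\|\theta\|_\infty\le M$, and put $\kappa=\gamma\,\psi'(2M+1)$. If $\|S(\theta)\|_\infty<\kappa$, then*
$$\|\widehat\theta-\theta\|_\infty\le\frac{2\lceil2/\epsilon\rceil}{\kappa}\,\|S(\theta)\|_\infty .$$

**Lemma A.2 (Concentration).** *Under the hypotheses of Theorem 4.1, there are constants $\gamma,r_0>0$ such that, with probability $1-O(n^{-10})$, the following hold for all $x\in\Omega$:*

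*(a) $\max_i\sum_jw_{ij}(x)\lesssim1+r^2$;*

*(b) $\|S(\theta^*(x);x)\|_\infty\lesssim r+r^2+\beta(x)$;*

*(c) if $r\le r_0$, the weights $w_{ij}(x)$ $\gamma$-expand.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 4.1.* Work on the event of Lemma A.2.

Suppose first that $r\le r_0$. Then $\beta(x)\lesssim h\le\sqrt{r_0}$. After decreasing the constant $r_0$ if necessary, (b) and (c) allow us to apply Lemma A.1 with $\theta=\theta^*(x)$. This gives the claim.

Suppose next that $r>r_0$. We are then in the case $n\lambda\asymp r$. The equation $S_i(\widehat\theta)=0$ and (a) give $n\lambda|\widehat\theta_i|\le\sum_jw_{ij}\lesssim r^2$. Hence $|\widehat\theta_i|\lesssim r$, and also $|\theta_i^*|\lesssim1\lesssim r$. ∎

### A.2 Proof of Theorem 4.4

Condition (4.3) and Assumption 4.1 give $r+h\lesssim n^{-c}$, $n\lambda\le r$ and $N\le h^{-4}$. Thus Theorem 4.1 applies, and $L\le n^C$. Define
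$$R_\ell=y_\ell-g_\ell(X_\ell),\qquad U(x)=\sum_\ell k_\ell(x)R_\ell b_\ell,\qquad V_i(x)=\sum_{\ell\sim i}k_\ell(x)\,\psi'\big(b_\ell^\top\theta^*(x)\big).$$
Write $u=\widehat\theta-\theta^*$ and $v_i=U_i/V_i$. The next lemma is proved in Appendix C.

**Lemma A.3 (Linear expansion).** *Under the hypotheses of Theorem 4.4, fix at most $n^2$ points of $\Omega_0$. With probability $1-O(n^{-10})$, at all these points and for all $i,j$,*
$$V_i\asymp\sum_{\ell\sim i}k_\ell\asymp N\sum_{\ell\sim i}k_\ell^2\asymp1,\tag{A.2}$$
$$\sqrt N\,\big|(u_i-u_j)-(v_i-v_j)\big|\lesssim n^{-c}.\tag{A.3}$$

We also use the standard finite-dimensional bootstrap theorem, stated here for bounded summands.

**Lemma A.4 (Chernozhukov et al., 2013, Corollary 3.1).** *Let $Z_1,\dots,Z_m$ be independent mean-zero vectors in $\mathbb R^J$, $J\ge3$, with $\|Z_\ell\|_\infty\le\tau$ and $\sum_\ell\mathbb EZ_{\ell,a}^2\asymp1$ for all $a$. Put*
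$$T_0=\max_a\sum_\ell Z_{\ell,a},\qquad W_0=\max_a\sum_\ell\xi_\ell Z_{\ell,a}.$$
*Let $T=T(Z)$ and $W=W(Z,\xi)$ satisfy*
$$\mathbb P(|T-T_0|>\zeta_1)<\zeta_2,\qquad\mathbb P\big(\mathbb P(|W-W_0|>\zeta_1\mid Z)>\zeta_2\big)<\zeta_2 .$$
*Suppose that $\tau^2\log^7(Jm)+\zeta_1\sqrt{\log J}+\zeta_2\lesssim m^{-c_1}$ for some constant $c_1>0$. Then the conditional quantiles $c_W$ of $W$ satisfy*
$$\sup_{\alpha\in(0,1)}\big|\mathbb P\big(T>c_W(1-\alpha)\big)-\alpha\big|\le Cm^{-c}.$$

*Proof of Theorem 4.4.* Let $P_0$ be the set of pairs $(i,j)$ for which some $x_{ij}\in\Omega_0$ has $\theta_i^*(x_{ij})\le\theta_j^*(x_{ij})$. Fix one such point for each pair. Note that $\binom n2\le|P_0|\le n^2$. Define
$$T=\max_{(i,j)\in P_0}\sqrt N\,(u_i-u_j)(x_{ij}),\qquad W=\max_{(i,j)\in P_0}(W_i-W_j)(x_{ij}).$$

If the diagram fails to cover, consider the first round in which a pair $(i,j)\in P_0$ is removed. The current set $P$ contains $P_0$, so
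$$T\ge T_{ij}>\widehat c(P)\ge\widehat c(P_0)\ge c_W(1-\alpha).\tag{A.4}$$
It therefore suffices to check that Lemma A.4 applies to $T$ and $W$.

For $(i,j)\in P_0$, set
$$Z_{\ell,ij}=\sqrt N\,k_\ell R_\ell\Big(\frac{b_{\ell,i}}{V_i}-\frac{b_{\ell,j}}{V_j}\Big),\qquad\text{evaluated at }x_{ij}.$$
Given a design satisfying (A.2), the vectors $Z_\ell$ are independent, have mean zero, and satisfy $\|Z_\ell\|_\infty\lesssim N^{-1/2}$. Their number $m$ lies between $n/2$ and $n^C$.

The factor in parentheses vanishes unless $\ell\sim i$ or $\ell\sim j$. In that case its absolute value is of order one, because $b_{\ell,i}b_{\ell,j}\le0$. The conditional variance of $R_\ell$ is also of order one. Hence $\sum_\ell\mathbb EZ_{\ell,ij}^2\asymp1$ by (A.2).

Since $\sum_\ell Z_{\ell,ij}=\sqrt N(v_i-v_j)(x_{ij})$, (A.3) gives $|T-T_0|\lesssim n^{-c}$.

Next, $W=\max_{P_0}\sum_\ell\xi_\ell\widehat Z_{\ell,ij}$, where $\widehat Z$ is defined like $Z$ with $\widehat R,\widehat V$ in place of $R,V$. Windows have diameter $O(h)$, so on the event of Theorem 4.1,
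$$|\widehat R_\ell-R_\ell|+|\widehat V_i-V_i|\lesssim r+h .$$
By (A.2), $\sum_\ell(\widehat Z_{\ell,ij}-Z_{\ell,ij})^2\lesssim(r+h)^2$. A Gaussian tail bound and a union bound over $P_0$ give
$$|W-W_0|\lesssim(r+h)\sqrt{\log n}\lesssim n^{-c}$$
with probability $1-O(n^{-10})$ over the multipliers.

Finally, condition on the design and on those outcomes for which $Z_\ell\equiv0$. The remaining outcomes are determined by $Z$. By Markov's inequality, outside an event of probability $O(n^{-5})$, the exceptional events above have conditional probability less than $n^{-5}$. Lemma A.4 applies with $\tau\asymp N^{-1/2}$, $\zeta_1=Cn^{-c}$ and $\zeta_2=n^{-5}$. It bounds the probability of (A.4) by $\alpha+Cn^{-c}$. ∎

**Remark A.5.** In Corollary 4.6 and Theorem 4.9 of Wang et al., $T$ and $W$ are suprema over all prompts. They are assumed to be polynomially close to suprema of
$$m^{-1/2}\sum_{\ell\le m}f_\ell(x,\cdot)\qquad\text{and}\qquad m^{-1/2}\sum_{\ell\le m}\xi_\ell f_\ell(x,\cdot),$$
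where the $f_\ell$ are bounded and uniformly Lipschitz in $x$, and $x$ ranges over polynomially many copies of $[0,1]^d$.

Restricting $x$ to a $1/m$-net changes these suprema by $O(m^{-1/2})$ and $O(m^{-3/2}\sum_\ell|\xi_\ell|)$ respectively. Also $\mathbb P(\sum_\ell|\xi_\ell|>2m)\le1/m$ by Chebyshev's inequality. Lemma A.4 then applies directly, given the lower bound on the variances that the original appeal to Chernozhukov et al. also requires. The first three inequalities of (A.4) give coverage in that formulation.

## Appendix B. Proof of Lemmas in Section A.1

### B.1 Proof of Lemma A.1

Put $u=\widehat\theta-\theta$ and $\delta=\|S(\theta)\|_\infty/\kappa<1$. Relabel the models so that $u_1\ge\dots\ge u_n$. Take $\theta'=\widehat\theta$ in (A.1) and sum over $i\le s$. Pairs inside $[s]$ cancel, leaving
$$\sum_{i\le s<j}w_{ij}\big[\psi(\theta_i-\theta_j+u_i-u_j)-\psi(\theta_i-\theta_j)\big]+n\lambda\sum_{i\le s}u_i=-\sum_{i\le s}S_i(\theta)\le s\kappa\delta .$$
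Each bracket is at least $\psi'(2M+1)\min(u_i-u_j,1)\ge0$. Also $\sum_{i\le s}u_i\ge0$, because $u$ is centered and sorted.

Let $s\le t\le\min(qs,n/2)$ and keep only the terms with $j>t$. Expansion for the pair $([s],[t])$ gives $s\kappa\min(u_s-u_{t+1},1)\le s\kappa\delta$. Since $\delta<1$,
$$u_s\le u_{t+1}+\delta\le u_t+\delta .$$

Let $m=\lfloor n/2\rfloor$. Apply this inequality to each of $s=1,q,q^2,\dots$ not exceeding $m$, with $t=\min(qs,m)$. There are at most $\lceil2/\epsilon\rceil$ such values of $s$, so
$$u_1-u_{m+1}\le\lceil2/\epsilon\rceil\delta .$$
Summing over the smallest coordinates instead gives $u_{n-m}-u_n\le\lceil2/\epsilon\rceil\delta$. As $u_{m+1}\le u_{n-m}$ and $u$ is centered,
$$\|u\|_\infty\le u_1-u_n\le2\lceil2/\epsilon\rceil\delta .\qquad∎$$

### B.2 Proof of Lemma A.2

We use two classical bounds for a sum $Y=\sum_\ell\eta_\ell$ of independent variables.

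- *Bernstein.* If $|\eta_\ell|\le\tau$, then $|Y-\mathbb EY|\lesssim(t\sum_\ell\mathbb E\eta_\ell^2)^{1/2}+\tau t$ with probability at least $1-2e^{-t}$.
- *Chernoff.* If $0\le\eta_\ell\le\tau$, then $\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/(8\tau)}$, and $\mathbb P(Y\ge2\mu)\le e^{-\mu/(3\tau)}$ for $\mu\ge\mathbb EY$.

**The graph.** Let $\mathcal A$ be the event that all degrees are at most $2np$ and that, for every admissible $(A,B)$, at least $|A|np/4$ edges join $A$ to $B^c$. There are at most $n^{2qs}$ admissible pairs with $|A|=s$, and each has at least $snp/2$ such edges in expectation. Since $q\log n=o(np)$, Chernoff's bounds give
$$\mathbb P(\mathcal A^c)\le ne^{-np/3}+\sum_{s\ge1}n^{2qs}e^{-snp/16}=O(n^{-10}).$$
From now on we condition on a graph in $\mathcal A$. Each model then takes part in $O(npL)$ comparisons.

**The grid.** Partition $\Omega$ into $O(h^{-3d})$ cells of sup-norm diameter at most $h^3$. In each cell $Q$ choose a point $x_Q$ with $\beta(x_Q)\le\inf_Q\beta+h^2$. For a given cell define
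$$\mathcal K^\pm(v)=\prod_{\nu=1}^dK\big((|v_\nu|\mp h^2)_+\big),\qquad k_\ell^\pm=\frac1N\,\mathcal K^\pm\Big(\frac{X_\ell-x_Q}h\Big).$$
Since $K$ is symmetric and unimodal, $k_\ell^-\le k_\ell(x)\le k_\ell^+$ for all $x\in Q$. Each factor of $\mathcal K^\pm$ has integral within $2K(0)h^2$ of $1$. As $f$ is bounded,
$$0\le k_\ell^\pm\lesssim\frac1N,\qquad\mathbb Ek_\ell^+\lesssim\frac1{npL},\qquad\mathbb E(k_\ell^+-k_\ell^-)\lesssim\frac{h^2}{npL}.\tag{B.1}$$

**Parts (a) and (b).** A first-order Taylor expansion of $g_\ell$ at $x$, with quadratic remainder, gives
$$\Big|\mathbb E\,k_\ell(x)\big[g_\ell(x)-g_\ell(X_\ell)\big]\Big|\lesssim\frac{\beta(x)+h^2}{npL}.\tag{B.2}$$
For each model $i$ and each cell $Q$, consider
$$Y_1=\sum_{\ell\sim i}k_\ell^+,\qquad Y_2=\sum_{\ell\sim i}(k_\ell^+-k_\ell^-),\qquad Y_3=\sum_{\ell\sim i}k_\ell(x_Q)\big[g_\ell(x_Q)-y_\ell\big]b_{\ell,i}.$$
By (B.1) and (B.2), their means are $O(1)$, $O(h^2)$ and $O(\beta(x_Q)+h^2)$. In each sum, the $\ell$-th term is at most $k_\ell^+\lesssim1/N$ in absolute value, and the second moments add up to $O(1/N)$.

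Apply Bernstein's inequality with $t=(3d+11)\log(n/h)$, and take a union bound over $i$ and $Q$. With probability $1-O(n^{-10})$, all these sums lie within $O(r+r^2)$ of their means. For $x\in Q$, we then have $\sum_jw_{ij}(x)\le Y_1\lesssim1+r^2$ and
$$|S_i(\theta^*(x);x)|\le|Y_3|+Y_2+Ch^3Y_1+Cn\lambda\lesssim r+r^2+\beta(x).$$

**Part (c).** Let $r\le r_0$, so that $h^2\le r_0$ and $\log(1/h)\le r_0^2N$. For small $r_0$, (4.1) and (B.1) give $\mathbb Ek_\ell^-\gtrsim1/(npL)$.

Fix a cell and an admissible pair $(A,B)$. At least $c|A|npL$ comparisons join $A$ to $B^c$. The sum of their $k_\ell^-$ therefore has mean at least $2\gamma|A|$, for a constant $\gamma>0$. By Chernoff's bound, this sum falls below $\gamma|A|$ with probability at most $e^{-cN|A|}$. Neither $c$ nor $\gamma$ changes when $r_0$ is decreased.

Take $r_0$ so small that $3dr_0^2\le c/2$. Since $N\gtrsim n^\epsilon$, the total failure probability is at most
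$$Ch^{-3d}\sum_{s\ge1}n^{2qs}e^{-cNs}\le C\sum_{s\ge1}\big(n^{2q}e^{-cN/2}\big)^s=O(n^{-10}).$$
As $k_\ell(x)\ge k_\ell^-$ throughout the cell, (c) follows. ∎

## Appendix C. Proof of Lemma A.3

Put $\sigma=\sqrt{\log n/N}$. Each estimate below holds with probability $1-O(n^{-10})$, simultaneously over the models and the given points.

**The design.** Lemma A.2(a), and (c) with $A=B=\{i\}$, give $V_i\asymp\sum_{\ell\sim i}k_\ell\asymp1$. By Chernoff's bound and $Lh^d\gtrsim n^{\tilde\epsilon}$, each edge has $O(Lh^d)$ prompts in the window of $x$. Hence $w_{ij}\lesssim1/(np)$, and on $\mathcal A$ each model has $O(N)$ nonzero weights $k_\ell$. By the Cauchy–Schwarz inequality,
$$1\lesssim\Big(\sum_{\ell\sim i}k_\ell\Big)^2\lesssim N\sum_{\ell\sim i}k_\ell^2\lesssim\sum_{\ell\sim i}k_\ell\lesssim1 .$$
This proves (A.2).

**The bias.** We have $S(\theta^*(x))=D-U+n\lambda\theta^*(x)$, where
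$$D=\sum_\ell k_\ell\big[g_\ell(x)-g_\ell(X_\ell)\big]b_\ell .$$
The terms of $D_i$ are $O(hk_\ell)$. So (B.2) and Bernstein's inequality, given the graph, yield $\|D\|_\infty\lesssim h^2+\beta(x)+h\sigma$.

**The noise.** Condition on the design. For $z\in\mathbb R^n$, (A.2) gives
$$\sum_\ell k_\ell^2(b_\ell^\top z)^2\le2\sum_jz_j^2\sum_{\ell\sim j}k_\ell^2\lesssim\frac{\|z\|_2^2}N .$$
The $R_\ell$ are independent, have mean zero and are bounded by $1$. By Hoeffding's inequality, $|z^\top U|\lesssim\sigma\|z\|_2$ with probability $1-O(n^{-13})$.

Let $a_{ij}=w_{ij}\,\psi'(\theta_i^*(x)-\theta_j^*(x))$, so that $V_i=\sum_ja_{ij}$. Take first $z=\mathbf e_i/V_i$. Then take $z_j=a_{ij}/V_j$, for which $\|z\|_2^2\lesssim\max_jw_{ij}\lesssim1/(np)$. We obtain
$$|v_i|\lesssim\sigma,\qquad\Big|\sum_ja_{ij}v_j\Big|\lesssim\frac\sigma{\sqrt{np}} .$$

**Stability again.** Let $\theta'$ be the centered vector obtained from $\theta^*(x)+v$ by subtracting its mean. Expanding (A.1) and using $V_iv_i=U_i$,
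$$S_i(\theta')=D_i-U_i+\sum_ja_{ij}(v_i-v_j)+O(\sigma^2+n\lambda)=D_i-\sum_ja_{ij}v_j+O(\sigma^2+n\lambda).$$
Therefore, by (4.3),
$$\sqrt N\,\|S(\theta')\|_\infty\lesssim\sqrt N\big(h^2+\beta(x)+n\lambda\big)+\sqrt{\log n}\,\Big(h+\sigma+\frac1{\sqrt{np}}\Big)\lesssim n^{-c}.$$
Lemma A.1, applied at $\theta'$, gives $\sqrt N\|\widehat\theta(x)-\theta'\|_\infty\lesssim n^{-c}$. Taking differences of coordinates proves (A.3). ∎

## Appendix D. Examples for Remark 4.3

In both examples, $n$ is even, $p=1$, $L_{ij}=L$, $\lambda\lesssim r/n$, and the prompts are uniform on $\Omega=[0,1]^d$. All the printed assumptions of Wang et al. hold.

**Example D.1 (The boundary).** Let $d=1$, $L=n$ and $h=n^{-2/5}$, so that $N=h^{-4}$. Let $\theta_i^*(x)=x$ for $i\le n/2$, and $\theta_i^*(x)=-x$ otherwise. Then $\theta^*(0)=0$. The variable $S_1(0;0)$ has variance $O(1/N)=O(h^4)$ and mean
$$-\frac12\int_0^\infty K(v)\Big[\psi(2hv)-\frac12\Big]dv\le-ch .$$
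By (A.1) and Lemma A.2(a), $|S_1(0;0)|\lesssim\|\widehat\theta(0)\|_\infty$. So the error at $x=0$ is at least $ch$ with probability tending to one. The right side of (4.2) is only $O(h^2\sqrt{\log n})$.

**Example D.2 (The logarithm).** For $d\ge3$, the logarithm in (4.2) is negative when $h<n^{-2/(d-2)}$.

For $d=2$, let half the scores be identically $1$ and half identically $-1$, and let $L=\lceil n/h^2\rceil$. There are $O(n^3h^{-2})$ prompts, and the square contains at least $ch^{-2}$ disjoint windows. Each window is empty with probability at least $e^{-Cn^3}$, and these events are pairwise negatively correlated.

If $h=h_n$ decreases fast enough, Chebyshev's inequality shows that some window is empty with probability tending to one. At its center $\widehat\theta=0$, so the error is $1$. The right side of (4.2) is $O(h^2+\sqrt{\log n}/n)$, which tends to zero.
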